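# Unconditional Lower Bounds for Dynamic Fast Gaussian and Multipole Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic fast Gaussian transform maintains $n$ charged points in $\mathbb R^d$ and evaluates their kernel sum at any target to error $n^{-\Theta(1)}$, in $\log^{O(d)}n$ time per operation. We prove unconditional lower bounds for this problem and for its analogue with slowly decaying kernels. They hold in the cell-probe model with $\Theta(\log n)$-bit words, and they allow randomization and amortization.

For fixed $d$ and polylogarithmic update time, a Gaussian query needs $\Omega((\log n/\log\log n)^{d/(d+1)})$ probes. For the Coulomb, Cauchy and exponential kernels and $d\ge2$, it needs $\Omega((\log n/\log\log n)^{2-1/d})$ probes. In the same setting we achieve $O(\log^{1+\eta}n)$ and $O(\log^{2+\eta}n)$ probes respectively, for every constant $\eta>0$. So these three kernels are provably harder to maintain than the Gaussian. When $\log\log n\le d\le\mathrm{poly}(\log\log n)$ and updates may take $2^{\mathrm{poly}(\log\log n)}$ time, our bounds meet at $\log n$ and $\log^2n$, up to $\mathrm{poly}(\log\log n)$ factors.

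## 1 Introduction

The fast multipole method (FMM) [GR87] and the fast Gaussian transform (FGT) [GS91] evaluate sums
$$G(y)=\sum_{i=1}^n q_i\,f(\|y-s_i\|_2)$$
of sources $s_i\in\mathbb R^d$ with charges $q_i$. Their cost depends only polylogarithmically on the error $\varepsilon$. This has made them standard tools for particle simulation and for kernel methods in low dimension.

Huang, Song, Weinstein, Yin, Zhang and Zhang [HSW+22] made the FGT dynamic. At error $n^{-\Theta(1)}$, their structure inserts a source, deletes a source or evaluates $G(y)$ in $\log^{O(d)}n$ time, and $d$ may be replaced by the dimension of a subspace containing the data. They end with two questions. One is whether the polylogarithmic overhead per point can be removed from a batch of $n$ evaluations. The other is what can be done for slowly decaying kernels.

The known hardness results for kernel sums assume the Strong Exponential Time Hypothesis (SETH) and detect only polynomial factors. To our knowledge, no previous result ruled out constant time per operation for the dynamic FGT in fixed dimension. We therefore ask:

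*How much of the cost of a dynamic FGT is necessary? Does slow decay make the problem harder?*

### 1.1 Main Result

An FMM query visits a number of length scales and reads an expansion with $\log^{\Theta(d)}(1/\varepsilon)$ terms at each. We show that every data structure pays for the scales, and pays a power of $\log(1/\varepsilon)$ at each of them. That power need not grow with $d$.

Throughout, there are at most $n$ updates and $\varepsilon=n^{-\Theta(1)}$. Words, coordinates and charges have $\Theta(\log n)$ bits, and cost is the number of memory probes. A *Gaussian mixture* is a kernel $f(r)=\int e^{-ur^2}\,d\nu(u)$ with $\nu\ge0$. For $f(0)\le1$, a dyadic length scale within the range of the coordinates is *active* if the Gaussians of that width have total weight at least $\sqrt\varepsilon$.

**Theorem 1.1** (Informal version of Theorems B.1 and B.2). *Fix $d\ge2$ and $\eta>0$.*

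- *If a Gaussian mixture has $L\ge1$ active scales, every data structure with polylogarithmic update cost has query cost at least $L\log^{1-1/d}n/\mathrm{poly}(\log\log n)$.*
- *If it is supported on $L$ scales, up to negligible error, there is a deterministic data structure with polylogarithmic update cost and query cost $O(L\log^{1+\eta}n)$.*

For standard kernels, fixed $d$ and polylogarithmic update cost, we obtain the following exponents of $\log n$ in the query cost. The lower bounds omit powers of $\log\log n$.

| Kernel | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| $e^{-r^2}$ | $1$ | $1/2$ | $5/6$ |
| $e^{-r^2}$ | $d$ | $1-1/(d+1)$ | $1+\eta$ |
| $\ln r$ | $2$ | $3/2$ | $11/6$ |
| $1/r$ | $3$ | $5/3$ | $2+\eta$ |
| $1/r,\ 1/(1+r^2),\ e^{-r}$ | $d\ge2$ | $2-1/d$ | $2+\eta$ |

**Consequences.** No algorithm serves $n$ insertions and $n$ online Gaussian queries in $O(n)+\log^{O(d)}n$ time, even on the line. This answers the online form of the first question of [HSW+22]. It does not settle the offline form.

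For the second question, the Cauchy kernel in the plane is strictly harder than the Gaussian in any fixed dimension. The cause is the number of scales. The kernel $e^{-r}$ decays quickly and obeys the same lower bound, because of its cusp at the origin.

**Remark on tightness.** In fixed dimension a gap of about $\log^{1/d}n$ remains. It closes, up to powers of $\log\log n$, when $\log\log n\le d\le\mathrm{poly}(\log\log n)$ and updates may cost $2^{\mathrm{poly}(\log\log n)}$ (Corollary B.5). Some loss in low dimension is real: in the first and third rows, the true exponent lies strictly between two integers.

**Notations.** We write $\log$ for the binary logarithm. For a multi-index $\alpha$ we use $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $x^\alpha=\prod_ix_i^{\alpha_i}$. The *density* of a subset of a finite grid is the fraction of grid points it contains. We always assume that $n$ is sufficiently large.

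### 1.2 Related Work

**Dynamic kernel sums.** The closest work is [HSW+22]. Callahan and Kosaraju [CK95] had earlier maintained $n$-body potential fields under updates. Reducing other kernels to sums of Gaussians is a standard numerical technique [BM10]. The bounded Gaussian mixtures are, up to additive constants, the continuous radial kernels that are positive definite in every dimension [Sch38].

**Hardness of kernel sums.** SETH-based lower bounds appear in [BIS17, ACSS20, AA22, AG24]. They need growing dimension or superpolynomially small error. Zhang [Zha26] proves an unconditional $\Omega_d(\log^{d/2}n)$ space bound for streaming a Gaussian density statistic. Our bounds concern time, with no restriction on space beyond the address length.

**Cell-probe lower bounds.** We use the chronogram method of Fredman and Saks [FS89] and the simultaneous-query argument of Pătraşcu and Thorup [PT09]. Larsen [Lar12a, Lar12b] showed how to multiply the number of epochs by a static lower bound. He obtained $\Omega((\log n/\log\log n)^2)$ for weighted range counting and for polynomial evaluation over finite fields, and our proof has the same outline. Those problems require exact answers, as does the static problem of [Mil95]. The new ingredient here is a bound on the information in *approximate* values of a smooth kernel sum on a set chosen by the data structure.

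**Polynomial evaluation.** Our upper bounds adapt the Chinese-remainder tables of Kedlaya and Umans [KU11]. Numerical versions of that method appear in [GHH+23], and its combination with derivatives and prime powers appears in [BGG+22].

## 2 Technical Overview

Section 2.1 treats one scale, Section 2.2 the interactions between distant boxes, and Section 2.3 many scales. Section 2.4 describes the data structures.

### 2.1 One Scale

Let $b=\log(1/\varepsilon)$ and $m=d-1$. Put the targets on a hyperplane and randomly charged sources on a parallel hyperplane at distance one. Suppose a query reads $t$ of the cells written while these sources were inserted.

Consider one query in each of $B$ unit boxes. A pigeonhole argument gives $tB$ cells that answer a $2^{-O(t\log\log n)}$ fraction of the queries in many of the boxes.

Over a finite field, so many evaluations would determine the input. Here they might all lie in one tiny ball, where a short Taylor expansion describes $G$. We show that this is essentially the worst case. Any set of that density supports polynomial interpolation of degree $D\approx b/(t\log\log n)$ in each variable, with a loss of only a small fraction of the $b$ bits. Each box therefore reveals $\Omega(D^m)$ words about the charges. This forces $t\gtrsim D^m$, that is, $t\gtrsim(b/\log\log n)^{m/(m+1)}$.

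### 2.2 Slowly Decaying Kernels

We must show that different boxes reveal different information. This is delicate because the interaction between boxes can be far larger than the smallest singular value within one box.

We use positivity. The kernel matrix of the selected *targets* dominates the part contributed by a single scale, and that part is essentially block diagonal. So every nontrivial signed combination of the targets creates a noticeable potential at one of them. The gap between the hyperplanes makes this potential analytic, and interpolation shows that it is also noticeable at a source.

### 2.3 Many Scales

Each scale receives its own hyperplane of sources, at a distance equal to that scale. We insert sources into the hyperplanes in rotation. Finer scales have more sites, so their latest charges are spread further into the past. Different scales thus correspond to disjoint time windows, and their probe counts add.

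### 2.4 Removing the Dimension from the Exponent

As in [HSW+22], each target box stores a Taylor polynomial with $\log^{O(d)}n$ coefficients. We rewrite it as a polynomial of low degree in more variables and tabulate it modulo small primes. A query reads one entry per prime.

## 3 Conclusion and Future Directions

We have shown that the number of scales and the number of digits both contribute to the query cost of dynamic kernel summation, and that their contributions multiply. Two questions remain. What is the exact exponent in fixed dimension? And must the *larger* of the update and query costs be $\log^{\Omega(d)}n$? An unconditional proof of the latter appears to be beyond the chronogram method.

# Appendix

**Roadmap.** Section A defines the problem and Section B states the results. Section C gives the data structure. Section D proves the lower bound, using estimates from Section E. Section F treats the line and the plane.

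## A Preliminaries

### A.1 The Problem and the Model

Fix a constant $C_0$, on which implicit constants may depend. The error $\varepsilon=2^{-b}$ and the word size $w$ satisfy
$$(\log n)/C_0\le b\le w,\qquad 2\log n\le w\le C_0\log n.$$
Coordinates are multiples of $2^{-w}$ in $[-2^w,2^w]$. Charges are multiples of $2^{-w}$ in $[-1,1]$.

**Definition A.1** (Dynamic kernel summation). Starting from no sources, support at most $n$ updates Insert$(s,q)$ and Delete$(s,q)$, and the operation Query$(y)$, which returns $G(y)$ to additive error $\varepsilon$. If $f$ is singular at zero, $y$ must differ from the current sources.

In the cell-probe model, the memory has $2^w$ cells of $w$ bits, with arbitrary initial contents independent of the input. An operation knows only its arguments, its random bits and the cells it reads. Each read or write is one *probe*, and computation is free. Lower bounds in this model apply to the word RAM.

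A data structure has *amortized costs* $(t_u,t_q)$, with $t_u\ge1$, if the following holds on every sequence of $n$ updates and $n$ queries. The updates make at most $nt_u$ probes in expectation, the queries make at most $nt_q$ probes in expectation, and each answer is correct with probability at least $2/3$.

### A.2 Scales of a Kernel

Let $f(r)=\int_0^\infty e^{-ur^2}d\nu(u)$ be finite for $r>0$, with $\nu\ge0$. The interval $I_j=[4^{-j},4^{1-j})$ corresponds to the length scale $2^j$.

**Definition A.2.** An integer $j$ with $|j|\le w/2$ is an *active scale* of $f$ if $\nu(I_j)\ge\sqrt\varepsilon$ and $f(2^{j-1})\le1$.

**Definition A.3.** A kernel *fits in $L$ scales* if, at all distances that can occur, it is within $\varepsilon/(2n)$ of a Gaussian mixture whose measure has mass $2^{O(w)}$ and is supported on $L$ intervals $I_j$ with $|j|=O(w)$.

**Fact A.4.** *The kernel $e^{-r^2}$ has exactly one active scale and fits in one scale. Each of $1/(1+r^2)$, $1/r$ and $e^{-r}$ has $\Omega(\log n)$ active scales and fits in $O(\log n)$ scales.*

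*Proof.* For the Gaussian, $\nu$ is the unit mass at $1\in I_0$. The other three measures have densities
$$e^{-u},\qquad(\pi u)^{-1/2},\qquad(4\pi)^{-1/2}u^{-3/2}e^{-1/(4u)}.$$
The first two satisfy $\nu(I_j)\ge4^{-j}$ for $j\ge1$, so all $1\le j\le b/4$ are active. The third satisfies $\nu(I_j)\ge2^j/5$ for $j\le0$, so all $-b/4\le j\le0$ are active.

For a large constant $C$, restricting $\nu$ to $[2^{-Cw},2^{Cw}]$ changes $f(r)$ by at most $\varepsilon/(2n)$. This holds for all $r\ge2^{-w}$, and also at $r=0$ for the two bounded kernels. ∎

## B Our Result

**Theorem B.1** (Lower bound). *There is a constant $c_0>0$ with the following property. Let $d\ge2$, and let $f$ be a Gaussian mixture whose set $J$ of active scales is nonempty. Suppose a data structure for $f$ in $\mathbb R^d$ has amortized costs $(t_u,t_q)$. Put $\ell=\log t_u+d^2\log\log n$. If $d\ell\le c_0\log n$, then*
$$t_q=\Omega\left(\Big(1+\frac{|J|}{\ell}\Big)\Big(\frac{\log n}{d\ell}\Big)^{1-1/d}\right).$$
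*This holds even if there are no deletions, all targets have last coordinate $0$, and all sources have last coordinate in $\{2^j:j\in J\}$. The constants do not depend on $d$ or $f$.*

**Theorem B.2** (Upper bound). *Let $d\le\sqrt{\log n}$, let $2\le\Delta\le\log n$ be an integer, and suppose $f$ fits in $L$ scales. There is a deterministic data structure with worst-case costs*
$$t_u=(\log n)^{O(d\log\log n/\log\Delta)},\qquad t_q=O(d\Delta L\log n).$$
*If the mixture in Definition A.3 is given as a list of $\mathrm{poly}(w)$ Gaussians, the structure runs on a word RAM, with an additional factor $O(d\log\log n)$ in the query time.*

**Theorem B.3** (The line and the plane). *There are deterministic cell-probe data structures with polylogarithmic worst-case update cost and worst-case query cost $O(\log^{5/6}n)$ for $e^{-r^2}$ on $\mathbb R$, and $O(\log^{11/6}n)$ for $\ln r$ on $\mathbb R^2$.*

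Theorem B.3 and Theorem B.2 with $\Delta=\lceil\log^\eta n\rceil$, for $0<\eta<1$, give the upper bounds in the table. The next corollary gives the lower bounds.

**Corollary B.4.** *Let $d$ be fixed and $t_u=\log^{O(1)}n$. Then $t_q=\Omega((\log n/\log\log n)^\theta)$, where*

1. *$\theta=2-1/d$ for $1/r$, $1/(1+r^2)$ and $e^{-r}$, if $d\ge2$;*
2. *$\theta=d/(d+1)$ for $e^{-r^2}$, if $d\ge1$;*
3. *$\theta=3/2$ for $\ln r$, if $d=2$.*

*Proof.* Part 1 follows from Theorem B.1 and Fact A.4.

For part 2, apply Theorem B.1 in dimension $d+1$. All sources have last coordinate $1$ and all targets have last coordinate $0$. So the sum is $e^{-1}$ times a Gaussian sum in $\mathbb R^d$.

For part 3, let $d\nu=du/(6wu)$ on $[2^{-6w},\infty)$. The expansion of the exponential integral gives
$$6w\,f(r)=6w\ln2-\gamma_{\rm Euler}-2\ln r+O(2^{-4w})$$
at all distances that occur. Hence all $1\le j\le w/2$ are active. A structure for $\ln r$, together with a counter for the total charge, answers queries for $f$ with $O(1)$ additional probes per operation. ∎

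**Corollary B.5** (Matching bounds). *Let $C\ge1$ be a constant, let $\log\log n\le d\le(\log\log n)^C$, and allow update cost $2^{(\log\log n)^{C+3}}$. If a Gaussian mixture fits in $L\ge1$ scales and has $\Omega(L)$ active scales, its optimal query cost is $L\log n$, up to $\mathrm{poly}(\log\log n)$ factors.*

*Proof.* In Theorem B.1 we have $\ell=\mathrm{poly}(\log\log n)$ and $(\log n)^{1/d}\le2$. In Theorem B.2 take $\Delta=2$. ∎

## C Algorithms

The first lemma is a numerical form of the data structure of [KU11].

**Lemma C.1.** *Let $d$ and $\Delta$ be as in Theorem B.2. Let $F$ be a polynomial in $d$ variables with individual degrees less than $K=\Theta(w)$ and integer coefficients of size $2^{O(w)}$. Put $v=d\lceil\log K/\log\Delta\rceil$. In time $w^{O(v)}$ one can build a table from which $F(y)$ is found to additive error $1$, for any $y\in[-\frac12,\frac12]^d$ with $O(w)$-bit coordinates. An evaluation takes $O(d\Delta w)$ probes and $O(vd\Delta w)$ time.*

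*Proof.* Write the exponents in base $\Delta$. This expresses $F(y)$ as a polynomial $F^*$, with individual degrees less than $\Delta$, in the $v$ quantities $y_s^{\Delta^i}$. Since $K^d=2^{O(w)}$, the absolute values of its coefficients sum to at most some $V=2^{O(w)}$.

Approximate these quantities to within $2^{-a}$ by a point $2^{-a}Y\in[-1,1]^v$ with $Y\in\mathbb Z^v$. This changes the value by at most $Vv\Delta2^{-a}$, which is at most $1/2$ for a suitable $a=O(w)$. The polynomial
$$F^\#(Y)=2^{av\Delta}F^*(2^{-a}Y)$$
has integer coefficients, and $|F^\#(Y)|\le V2^{av\Delta}$.

Take the shortest initial segment of the primes whose product $\Pi$ exceeds $4V2^{av\Delta}$. By Chebyshev's estimates these primes are $O(wv\Delta)$, and their number is $O(wv\Delta/\log w)=O(d\Delta w)$. For each such prime $p$ and each residue of $Y$ modulo $p$, store
$$r_p(Y)=F^\#(Y)\,(\Pi/p)^{-1}\bmod p.$$
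This takes $w^{O(v)}$ time. By the Chinese remainder theorem,
$$F^\#(Y)/\Pi\equiv\sum_p r_p(Y)/p\pmod1.$$
The left side lies in $(-\frac14,\frac14)$, and $\Pi/2^{av\Delta}=2^{O(w)}$. So computing the sum to $O(w)$ bits determines $F^*(2^{-a}Y)$ to error $1/2$. Finding $Y$ takes $O(dK)$ time, and each prime takes $O(1)$ probes and $O(v)$ time. ∎

*Proof of Theorem B.2.* Replace $f$ by the mixture of Definition A.3, which costs at most $\varepsilon/2$. Treat a deletion as an insertion of the opposite charge. Put $\xi=\varepsilon/(8nL)$.

Each scale $j$ is handled separately. In units of $2^j$, its kernel $f_j$ is a mixture of Gaussians $e^{-u\|x\|^2}$ with $1\le u<4$ and total weight $W=2^{O(w)}$. Divide space into unit cubes, and keep those that have been updated in a balanced search tree. The cube with center $c$ stores an integer polynomial $F_c$, initially zero. For parameters $\rho,K,\beta$, the operations are as follows.

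> **Insert$(s,q)$.** For every scale and every center $c$ with $\|c-s\|_\infty\le\rho$, expand $z\mapsto qf_j(c+z-s)$ at zero, keeping individual degrees less than $K$. Multiply by $2^\beta$, round the coefficients to integers, and add the result to $F_c$. Rebuild the table of Lemma C.1 for $F_c$.
>
> **Query$(y)$.** For every scale, find the center $c$ of the cube containing $y$ and evaluate $2^{-\beta}F_c(y-c)$ from the table. Return the sum.

An omitted source contributes at most $We^{-(\rho-1/2)^2}$. The expanded function is bounded by $We^{4d}$ on the complex unit polydisc, so its Taylor coefficients obey the same bound. On $[-\frac12,\frac12]^d$, truncation therefore costs at most $We^{4d}d2^{d-K}$, and rounding costs at most $2^{d-\beta}$.

All three errors are at most $\xi$ for suitable $\rho,K,\beta=\Theta(w)$, and so is the evaluation error $2^{-\beta}$. The total is at most $L(3n+1)\xi\le\varepsilon/2$.

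The coefficients of $F_c$ stay of size $2^{O(w)}$. An update rebuilds $Lw^{O(d)}$ tables, where $L=O(w)$. A query makes $L$ searches of cost $O(d\log n)$ and $L$ evaluations. Since $v=O(d\log\log n/\log\Delta)$, Lemma C.1 gives the stated costs. The space is $n^{1+o(1)}\le2^w$. ∎

## D Analysis of the Lower Bound

This section proves Theorem B.1. Here and in Section E, put
$$m=d-1,\qquad\Gamma=2^{b/100},\qquad P=2^{1604m+\lceil\log b\rceil}.$$
We may assume $t_q\le w^2$, since the claimed bound is $O(w^2)$. Let
$$T=t_u+w^2,\qquad R=768\,wTP^{2m}.$$
Then $\log R=O(\ell)$, and $n$ insertions and $n$ queries make at most $nT$ probes in expectation.

### D.1 The Hard Distribution

**Levels.** Let $\Lambda=\lfloor\min(b/200,\frac12\log n)/m\rfloor$. The range $|j|\le w/2$ is covered by $O(m)$ intervals of $\Lambda$ consecutive integers. Choose the interval with the most active scales, and keep every $\lceil(\log R)/m\rceil$-th of them, starting with the largest. This gives active scales $j_1>\dots>j_L$ with
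$$w\ge L=\Omega(1+|J|/\ell).$$

Put $h_i=2^{j_i}$ and $H=Ph_1$. The *sites of level $i$* are the points $(x,h_i)$ with $x\in(h_i/P)\mathbb Z^m\cap[0,H)^m$. Their number is $n_i=P^{2m}B_i$, where $B_i=(h_1/h_i)^m$. Set $n_0=0$.

Since $B_i\ge RB_{i-1}$ for $i\ge2$, we have for all $i$
$$48LTn_{i-1}\le B_i/16.\tag{1}$$
Since $B_L\le2^{m\Lambda}$ and $c_0$ is small,
$$Ln_L\le\min(\Gamma,n/2).\tag{2}$$
In particular $P\le\Gamma\le2^{w/2}$, so the sites have admissible coordinates.

**Operations.** Fix a cyclic order on the sites of each level. There are $n$ steps, and step $\tau$ consists of two operations.

1. Let $i\equiv\tau\pmod L$. Insert a source at the next site of level $i$, with charge uniform among the multiples of $2^{-w}$ in $[0,1)$.
2. Query a uniformly random admissible point of $[0,H)^m\times\{0\}$.

All random choices are independent.

**Parameters.** For a small constant $c\in(0,1)$, let
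$$t=\Big\lfloor c\Big(\frac{\log n}{d\ell}\Big)^{m/d}\Big\rfloor,\quad D=\Big\lceil\Big(\frac{1000wt}{b}\Big)^{1/m}\Big\rceil,\quad\mu=\big(16(eR)^t\big)^{-2},\quad\gamma=\frac{\mu}{2^{m+1}D}.$$
We take $c_0\le c^2$, so that $t\ge1$. Let $Q$ be the power of two in $[1/\gamma,2/\gamma)$.

We have $D=O(t^{1/m})$ and $\log(2mD/\gamma)=O(t\ell)$. Hence
$$2mD\log(2mD/\gamma)=O(m\ell\,t^{d/m})=O(c\log n).$$
For small enough $c$, this gives
$$(2mD/\gamma)^{2mD}\le\Gamma,\qquad Q^m\le\Gamma.\tag{3}$$

### D.2 One Level at a Time

Choose $\tau$ uniformly among the integers in $(n/2,n]$, and consider the query of step $\tau$. A cell has *class $i$* if its last write before this query took place in one of the steps
$$\tau-Ln_i+1,\ \dots,\ \tau-Ln_{i-1}.\tag{4}$$
The classes are disjoint. Let $X_i$ be the number of class-$i$ cells that the query probes.

**Lemma D.1.** *For every $i$, $\mathbb E[X_i]\ge t/12$.*

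The query of step $\tau$ makes at most $2t_q$ probes in expectation. So the lemma gives $t_q\ge Lt/24$, which proves Theorem B.1.

*Proof.* Suppose $\mathbb E[X_i]<t/12$, and write $B=B_i$.

**Step 1: A likely event.** Let $S_i$ be the number of probes from the start of step $\tau-Ln_i+1$ until the query begins, and let $S_0=0$. Each probe is counted for at most $Ln_i$ values of $\tau$, so $\mathbb E[S_i]\le2LTn_i$.

Call the query *successful* if its answer is correct and
$$X_i\le t,\qquad S_i\le48LTn_i,\qquad S_{i-1}\le48LTn_{i-1}.$$
By Markov's inequality, this has probability at least $1-\frac13-\frac1{12}-\frac1{24}-\frac1{24}=\frac12$.

**Step 2: Conditioning.** Measure lengths in units of $h_i$. The first $m$ coordinates of the target can be written uniquely as $Pa+o+x/Q+\omega$, where
$$a\in\{0,\dots,h_1/h_i-1\}^m,\quad o\in\{0,\dots,P-1\}^m,\quad x\in\{0,\dots,Q-1\}^m,\quad\omega\in[0,1/Q)^m.$$
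These four parts are disjoint blocks of binary digits, and $h_i/Q\ge2^{-w}$. So they are independent, and $a$ and $x$ are uniform.

The steps (4) insert sources at $n_i-n_{i-1}$ distinct sites of level $i$. Call these sites *free*, and let $q$ be the vector of the charges inserted there in those steps. Fix $\tau$, $o$, $\omega$, the random bits of the data structure, all other targets and all other charges, so that the success probability remains at least $1/2$. Only $q$, $a$ and $x$ are still random. The memory at the end of step $\tau-Ln_i$ is now fixed; call it the *old memory*.

The $B$ cubes $C_a=Pa+o+[0,1)^m$ are at mutual distance at least $P-1\ge b$. Discard those that lie directly below a non-free site of level $i$, and count their queries as unsuccessful. By (1), at most $B/16$ cubes are discarded. The success probability is still at least $1/4$.

Call $q$ *good* if at least $1/8$ of the pairs $(a,x)$ are successful for it. Then
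$$\Pr[q\text{ is good}]\ge1/8.\tag{5}$$

**Step 3: Few cells answer many queries.** Fix a good $q$. There are $B'=\lceil B/16\rceil$ cubes in each of which the successful $x$ have density at least $1/16$.

Choose one successful query in each of these cubes, and take the union $U$ of the class-$i$ cells that they probe. Each query is run separately from the same memory state. Then $|U|\le tB'$. There are at most $48LTn_i\le RB'$ cells of class $i$, so $U$ takes at most $(eR)^{tB'}$ values.

Fix the most frequent value of $U$. For each of the $B'$ cubes, let $E_a$ be the set of its successful queries whose class-$i$ probes all lie in $U$. Every choice of queries that produces $U$ belongs to $\prod_aE_a$. Therefore
$$\prod_a\operatorname{density}(E_a)\ge16^{-B'}(eR)^{-tB'}=\mu^{B'/2}.$$
So at least $\lceil B'/2\rceil$ of the sets $E_a$ have density at least $\mu$.

By Lemma E.1, each of these sets contains a $(D,\gamma)$-tree. Let $Z$ be the union of $\lceil B'/2\rceil$ such trees, one per cube. Since $D\le b\le P$ by (3), its size satisfies
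$$M=\lceil B'/2\rceil D^m\le n_i\le\Gamma.$$
Let $A_Z$ be the kernel matrix with rows indexed by $Z$ and columns indexed by the free sites. By (3) and Lemma E.3, its entries lie in $[0,1]$, and
$$\|A_Z^\top\lambda\|_2\ge\sqrt\varepsilon\,\Gamma^{-5}\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^Z.\tag{6}$$

**Step 4: Certificates.** The *certificate* of $q$ consists of $Z$ and a list of addresses with their contents at the start of the query. The list covers $U$ and all cells of classes less than $i$. By (1), it has at most $tB'+B/16\le2tB'$ entries.

The number of possible lists is at most
$$2^{5wtB'}\le2^{10wtM/D^m}\le\Gamma^M.$$
The number of possible sets $Z$ is at most $(BQ^m)^M\le\Gamma^{2M}$. So there are at most $\Gamma^{3M}$ certificates.

A certificate determines the answers to all queries in $Z$. Indeed, every cell such a query probes is either on the list or unchanged from the old memory. These answers are correct, and the contribution of the charges outside $q$ is fixed. So the certificate determines a vector $g$ with
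$$\|A_Zq-g\|_\infty\le\varepsilon.$$

By (6) and Lemma E.4, for any one certificate a random $q$ satisfies this inequality with probability at most $(\Gamma^7\sqrt\varepsilon)^M$. A union bound gives
$$\Pr[q\text{ is good}]\le(\Gamma^{10}\sqrt\varepsilon)^M=2^{-0.4bM},$$
which contradicts (5). ∎

## E Singular Value Estimation

This section proves the estimates used in Section D. The hypothesis of Theorem B.1 ensures that $b\ge400m$.

A *$(D,\gamma)$-tree* in $\mathbb R$ is a set of $D$ numbers at mutual distance at least $\gamma$. In $\mathbb R^m$ it is a set $\bigcup_{l=1}^D\{a_l\}\times Z_l$, where the $a_l$ form a tree in $\mathbb R$ and each $Z_l$ is a tree in $\mathbb R^{m-1}$. A tree has $D^m$ points.

**Lemma E.1** (Dense sets contain trees). *Let $\gamma=\mu/(2^{m+1}D)$ and $Q\ge1/\gamma$. Every subset of density at least $\mu$ in a translate of $Q^{-1}\{0,\dots,Q-1\}^m$ contains a $(D,\gamma)$-tree.*

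*Proof.* In a set of density at least $\mu'$, at least $\mu'Q/2$ values of the first coordinate have fibers of density at least $\mu'/2$. Apply this recursively to the $m$ coordinates. Each time, at least $\mu Q/2^m=2D\gamma Q$ values are available. Since $\lceil\gamma Q\rceil\le2\gamma Q$, taking every $\lceil\gamma Q\rceil$-th value gives $D$ values at mutual distance at least $\gamma$. ∎

In the next two lemmas, $Z$ is a union of $(D,\gamma)$-trees, one in each of several cubes $a+[0,1)^m$ with $a\in\mathbb Z^m$. The cubes are at mutual distance at least $b$. We assume $\gamma\le1$, $|Z|\le\Gamma$ and $(2mD/\gamma)^{2mD}\le\Gamma$.

**Lemma E.2** (One Gaussian). *For $u\ge1$ and $\lambda\in\mathbb R^Z$ with $\|\lambda\|_\infty=1$,*
$$\sum_{z,z'\in Z}\lambda_z\lambda_{z'}e^{-u\|z-z'\|^2}\ge\frac1{4\Gamma}.$$

*Proof.* Translate so that $0\in Z$ and $|\lambda_0|=1$. Put $\mathsf m_\alpha=\sum_z\lambda_ze^{-u\|z\|^2}z^\alpha$. Expanding $e^{2u\langle z,z'\rangle}$ shows that the left side equals
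$$\sum_\alpha\frac{(2u)^{|\alpha|}}{\alpha!}\,\mathsf m_\alpha^2\ \ge\ (mD)^{-mD}\max_{|\alpha|\le mD}\mathsf m_\alpha^2.\tag{7}$$

Follow the branch leading to $0$ in its tree. At coordinate $s$, there are $D-1$ alternative values $a_{s,l}$, and $|a_{s,l}|\ge\gamma$. The polynomial
$$p(z)=\prod_{s=1}^m\prod_{l=1}^{D-1}\big(1-z_s/a_{s,l}\big)$$
equals $1$ at the origin and vanishes on the rest of that tree. Its degree is at most $mD$, and its coefficients satisfy $\sum_\alpha|p_\alpha|\le(2/\gamma)^{mD}$.

A point $z$ of another tree has $\|z\|\ge b$. Our assumptions give $mD\le b/200$, so
$$|p(z)|e^{-u\|z\|^2}\le\Gamma\|z\|^{mD}e^{-\|z\|^2}\le\Gamma e^{-b^2/2}\le\frac1{2\Gamma}.$$
It follows that
$$\Big|\sum_\alpha p_\alpha\mathsf m_\alpha\Big|=\Big|\sum_z\lambda_ze^{-u\|z\|^2}p(z)\Big|\ge\frac12.$$
Hence $|\mathsf m_\alpha|\ge\frac12(\gamma/2)^{mD}$ for some $|\alpha|\le mD$. Substitute this into (7). ∎

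**Lemma E.3** (The whole kernel). *Let $j$ be an active scale of $f$, and define $\kappa(x)=f\big(2^j\sqrt{1+\|x\|^2}\big)$ on $\mathbb R^m$. Let $X$ be a finite set containing all points of $P^{-1}\mathbb Z^m$ in the cubes of $Z$. Then the matrix $A=(\kappa(z-x))_{z\in Z,x\in X}$ has entries in $[0,1]$, and*
$$\|A^\top\lambda\|_2\ge\sqrt\varepsilon\,\Gamma^{-5}\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^Z.$$

*Proof.* Rescale $\nu$ by $u\mapsto4^ju$ to obtain a measure $\nu'$. Since $j$ is active,
$$\kappa(x)=\int e^{-u}e^{-u\|x\|^2}d\nu'(u),\qquad\nu'([1,4))\ge\sqrt\varepsilon,\qquad\int e^{-u/4}d\nu'(u)\le1.$$
Thus $\kappa$ extends analytically to $\|\operatorname{Im}x\|\le1/2$, where $|\kappa|\le1$. Cauchy's estimate gives $|\partial_s^k\kappa|\le k!\,2^k$ on $\mathbb R^m$, for every coordinate $s$ and every $k$.

Normalize $\|\lambda\|_\infty=1$ and let $\varphi(x)=\sum_z\lambda_z\kappa(z-x)$. The entries of $A^\top\lambda$ are the values of $\varphi$ on $X$.

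*The function $\varphi$ is large at a target.* Every Gaussian is a positive semidefinite kernel. Discarding all $u\notin[1,4)$ and using Lemma E.2, we get
$$\sum_z\lambda_z\varphi(z)\ge\frac{e^{-4}\sqrt\varepsilon}{4\Gamma}.$$
So some $z^*\in Z$ has $|\varphi(z^*)|\ge\sqrt\varepsilon\,\Gamma^{-3}$.

*The function $\varphi$ is large at a site.* Let $k=\lfloor b/(400m)\rfloor\ge b/(800m)$. In each coordinate, choose $k$ consecutive multiples of $1/P$ that lie in the cube of $z^*$ and within $k/P$ of $z^*$. Their product grid is contained in $X$.

Let $\mathcal I_s$ be interpolation from these nodes in coordinate $s$, evaluated at $z_s^*$. The absolute values of its weights sum to at most
$$\sum_{l=1}^k\frac{k^{k-1}}{(l-1)!\,(k-l)!}\le6^k.$$
By the Lagrange remainder formula, its error on $\varphi$ is at most $\Gamma(2k/P)^k$, whatever the other coordinates are. Interpolating one coordinate at a time gives
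$$|\varphi(z^*)-\mathcal I_1\cdots\mathcal I_m\varphi|\le m\Gamma\Big(\frac{2\cdot6^mk}{P}\Big)^k\le m\Gamma2^{-1600mk}\le m\Gamma\varepsilon^2\le\tfrac12\sqrt\varepsilon\,\Gamma^{-3}.$$
The weights of $\mathcal I_1\cdots\mathcal I_m$ have absolute sum at most $6^{mk}\le\Gamma/2$. So some $x\in X$ has $|\varphi(x)|\ge\sqrt\varepsilon\,\Gamma^{-4}$. Since $\|\lambda\|_2\le\Gamma$, the lemma follows. ∎

**Lemma E.4** (Anti-concentration). *Let $A\in[0,1]^{M\times N}$ with $N\le\Gamma$, and suppose $\|A^\top\lambda\|_2\ge\sigma\|\lambda\|_2$ for all $\lambda$, where $\sigma>0$. Let the entries of $q$ be independent and uniform on the multiples of $2^{-w}$ in $[0,1)$. For every $g\in\mathbb R^M$,*
$$\Pr\big[\|Aq-g\|_\infty\le\varepsilon\big]\le(\Gamma^2\varepsilon/\sigma)^M.$$

*Proof.* We have $M\le N$ and $\det(AA^\top)\ge\sigma^{2M}$. By the Cauchy–Binet formula, some $M\times M$ submatrix $A'$ has $|\det A'|\ge(\sigma/\sqrt N)^M$.

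Fix the charges outside its columns. Add independent uniform noise from $[0,2^{-w})$ to the remaining $M$ charges, which makes them a uniform vector $q'\in[0,1)^M$. On the event in question, $A'q'$ lies in a fixed cube of side $2(\varepsilon+M2^{-w})\le4M\varepsilon$. This has probability at most
$$\frac{(4M\varepsilon)^M}{|\det A'|}\le(4\Gamma^{3/2}\varepsilon/\sigma)^M\le(\Gamma^2\varepsilon/\sigma)^M.\qquad∎$$

## F The Line and the Plane

Lemma C.1 uses only $O(\log w)$ bits of each cell it reads. For one variable, we can fill the cells with derivatives and read fewer of them.

**Lemma F.1.** *Let $F\in\mathbb Z[\mathrm i][y]$ have degree less than $K=O(w)$ and coefficients of modulus $2^{O(w)}$. There is a table of $w^{O(1)}$ cells from which $F(y)$ can be found to error $1$ with $O(w^{5/6})$ probes, for every complex $y$ with $|y|\le1/2$.*

*Proof.* Let $\Delta=\lceil\sqrt K\rceil$ and write $F(y)=F^*(y,y^\Delta)$, where $F^*$ has individual degrees less than $\Delta$. Put $k=\lceil w^{1/3}\rceil$ and $a=\lceil Cw/k\rceil$ for a large constant $C$. Choose $Y\in\mathbb Z[\mathrm i]^2$ so that $2^{-a}Y$ is within $2^{-a}$ of $(y,y^\Delta)$ in each coordinate.

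The Taylor coefficients of $F^*$ at $2^{-a}Y$ have total modulus $2^{O(w)}$, with a constant independent of $C$. So the terms of order at least $k$ contribute at most $2^{O(w)}2^{-ak}\le1$. It therefore suffices to find the Gaussian integers $F_\alpha(Y)$ for $|\alpha|<k$, where
$$F_\alpha=\partial^\alpha F^\#/\alpha!,\qquad F^\#(Y)=2^{2a\Delta}F^*(2^{-a}Y).$$
They have $O(a\Delta+w)=O(w^{7/6})$ bits. Hence they are determined by their residues modulo $p^k$, for an initial segment of the primes with $\sum_p\log p=O(w^{5/6})$.

For each such $p$, and a representative $Y_0$ of each of the $p^4$ classes of $\mathbb Z[\mathrm i]^2$ modulo $p$, store $F_\alpha(Y_0)\bmod p^k$ for all $|\alpha|<2k$. One entry takes $O(k^3\log p)$ bits, or $O(\log p)$ cells. If $Y\equiv Y_0\pmod p$, Taylor's formula gives
$$F_\alpha(Y)\equiv\sum_{|\beta|<k}\binom{\alpha+\beta}{\alpha}F_{\alpha+\beta}(Y_0)\,(Y-Y_0)^\beta\pmod{p^k}.$$
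So one entry per prime suffices, for a total of $O(w^{5/6})$ probes. ∎

*Proof of Theorem B.3.* We locate cubes with the deterministic linear-space search structure of Andersson and Thorup [AT07]. On $n^{O(1)}$ word-sized keys, it supports searches and updates in $O(\sqrt{\log n/\log\log n})$ worst-case time.

For the Gaussian on the line, use the structure of Section C with Lemma F.1 in place of Lemma C.1.

For $\ln r$, use the interaction lists of [GR87]. Identify the plane with $\mathbb C$, and take the dyadic grids of side $h=2^j$ for $-w-1\le j\le w+2$. For distinct points $s$ and $y$, there is exactly one level at which their squares do not touch but the parents of those squares touch or coincide. A source has at most $27$ such target squares per level.

If $c$ is the center of such a square, then $|s-c|\ge3h/2$. For $y$ in the square, $z=2(y-c)/(3h)$ satisfies $|z|\le1/2$, and
$$\ln|y-s|=\ln|s-c|-\operatorname{Re}\sum_{l\ge1}\frac1l\Big(\frac{3h}{2(s-c)}\Big)^lz^l.$$
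Keeping $O(w)$ terms and rounding their coefficients to $O(w)$ bits gives error at most $\varepsilon/(2n)$ per update. As in Section C, each square stores the charge-weighted sum of these polynomials, scaled to have coefficients in $\mathbb Z[\mathrm i]$, together with its table from Lemma F.1.

An update rebuilds $O(w)$ tables. A query makes one search and one evaluation at each of $O(w)$ levels, for $O(w^{11/6})$ probes in total. ∎
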